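# Combining Targeted and Omnibus Tests Without Loss of Power: A Fixed Number of Additional Observations Suffices for Ranks and Rounded Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tests based on a few interpretable effect measures, such as the Mann-Whitney functional and the overlap index, are powerful against the alternatives they target but inconsistent against others. We determine what it costs to remove this defect if the level must be kept exactly and the power may not decrease at any alternative. For every two-sample rank test for continuous data, two additional observations per group suffice, and one does not suffice in general. Two also suffice for every permutation test that compares a fixed number of samples of comparable size $n$ and distinguishes $M=e^{o(n)}$ possible values. For permutation tests based on componentwise ranks in $\mathbb R^d$, with ties allowed, $4d+3$ suffice. The new tests are randomized. They detect all differences of order $\sqrt{\log(Mn)/n}$ in Kolmogorov distance, where $M=1$ for rank tests. For two samples of equal size, this order is optimal for rank tests and for $M\ge n^6$. If $\log M$ is not $o(n)$, no fixed number of additional observations suffices for all tests.

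## 1 Introduction

A nonparametric comparison of samples usually begins with a choice. One can use a test directed at an effect of interest, such as the Wilcoxon-Mann-Whitney (WMW) test, and accept that some differences will never be detected reliably. Or one can use an omnibus test and accept a loss of power against that effect. Beck, Langthaler and Bathke (2023) ask for a procedure that keeps the finite-sample strength of the WMW test and has a larger consistency region. In the tradition of Lepage (1971), they add a second functional, the overlap index, and obtain an *almost omnibus* test. They name several samples and multivariate data as the next problems. Grendár (2026) argues that tests with an incomplete consistency region should be given up altogether.

Existing ways around this choice are asymptotic. Data-driven rank tests (Janic-Wróblewska and Ledwina, 2000) select the number of components from the sample. Closest to our work is the power enhancement principle of Fan, Liao and Yao (2015), studied in general by Kock and Preinerstorfer (2019). It adds to a given test a second one whose size tends to zero. At a given sample size, this raises the type I error, and restoring the level by a Bonferroni correction lowers the power of the first test. No test can have substantial local power in all directions (Janssen, 2000).

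We require exact guarantees and, like Hodges and Lehmann (1970), measure the cost in observations. The new test must have the same level as the old one, and at least its power at *every* configuration of distributions. The old test is arbitrary within the classes described below. It may be one-sided, adaptive, or optimal for some alternative, and it need not have a limit distribution. We show that any second test of polynomially small size can be added at the cost of a number of observations that does not depend on the sample size. To our knowledge, no result of this kind was available.

The construction rests on an idea of Lehmann (1951): two observations from each of two samples give an unbiased estimator of a squared distance between the distributions. We use such estimators where the decision of the old test depends on which observations are left out. This yields a gain in power that is never negative, and the gain pays for the second test.

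Section 2 introduces the tests considered. Section 3 contains the combination theorem, and Section 4 applies it to testing for equality of distributions. Section 5 gives lower bounds. All proofs are in the Appendix.

## 2 Nonparametric Tests and Their Upgrades

We observe $K\ge2$ independent samples of sizes $n_1,\dots,n_K\ge 1$ from distributions $F_1,\dots,F_K$, and test $H_0:F_1=\dots=F_K$. Let $N=\sum_a n_a$. For two samples we write $X\sim F$ and $Y\sim G$. For continuous distributions, the relative effect and the overlap index are

$$\theta=P(X<Y),\qquad I_2=2\int\min(F,1-F)\,dG .$$

A *statistic* is a bounded measurable function of the data that is symmetric within each sample. A *test* is a statistic with values in $[0,1]$, the probability of rejection. We write $\Pi f$ for the average of $f$ over all allocations of the pooled observations to groups of the given sizes. A *permutation test of level* $\alpha$ satisfies $\Pi\phi\le\alpha$.

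**Definition 2.1.** Let $\phi$ be a permutation test of level $\alpha$. A test $\psi$ for the sample sizes $n_a+k$ is a *$k$-upgrade* of $\phi$ if $\Pi\psi=\alpha$ and

$$E_{F_1,\dots,F_K}\,\psi\ \ge\ E_{F_1,\dots,F_K}\,\phi\qquad\text{for all }F_1,\dots,F_K\text{ in the model.}$$

We consider three settings, each with its own number $k$.

| Setting | Model | Statistics allowed | $k$ |
|---|---|---|---|
| (R) | two continuous distributions on $\mathbb R$, with $N\ge3$ | functions of the ranks | $2$ |
| (D) | $K$ distributions on a set of $M$ values | all | $2$ |
| (V) | $K$ arbitrary distributions on $\mathbb R^d$ | functions of the componentwise midranks | $4d+3$ |

In (R) and (V) we put $M=1$. Throughout, $0<\alpha<1$ and

$$Q=\frac{MN}{\alpha(1-\alpha)} .$$

**Remark 2.1.** In (R), every rank test is a permutation test whose level is its exact size. This includes every test based on the plug-in estimators $(\hat\theta,\hat I_2)$. Setting (V) includes the permutation versions of the Kruskal-Wallis test and of tests based on pairwise or componentwise effects. These effects need not be transitive.

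**Remark 2.2.** A test has *resolution* $M$ if it uses each observation only through its cell in a fixed partition into at most $M$ measurable sets. Such tests belong to (D). Examples are the permutation $t$-test and Hotelling's permutation test applied to data rounded to a finite grid.

## 3 Combining Two Tests Without Loss of Power

Our main result holds at all sample sizes.

**Theorem 3.1.** *Consider one of the settings (R), (D) and (V), with $k$ as in the table. There is a constant $C$, depending only on $K$ and, in (V), on $d$, with the following property. Let $\phi$ be any allowed permutation test of level $\alpha$. Let $\chi$ be any allowed test for the sizes $n_a+k$ with*

$$\Pi\chi\le Q^{-C}.$$

*Then $\phi$ has an allowed $k$-upgrade $\psi$ with $\psi\ge\chi$. In particular, $\psi$ has size exactly $\alpha$, and*

$$E\psi\ \ge\ \max(E\phi,\ E\chi)\qquad\text{for all }F_1,\dots,F_K .$$

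*Proof.* Appendix A.1 to A.4.

**Remark 3.1.** Discarding $k$ observations per group at random and applying $\phi$ gives a test $\bar\phi$ with the same power as $\phi$. The upgrade has the form

$$\psi=\bar\phi+\tfrac12 s+f-f^* .$$

The expectation of $s$ is a sum of squares that vanishes under $H_0$. The term $f\ge0$ enforces rejection when $\chi$ rejects. The correction $f^*$ cancels the contribution of $f$ to the size and to the first $k-1$ derivatives of the power at every null distribution. The first derivative has to be cancelled, because $E\psi-E\bar\phi$ must attain its minimum on $H_0$.

## 4 Testing for Equality of Distributions

We now take a Kolmogorov-Smirnov test for $\chi$. In (D), suppose that the $M$ values lie in $\mathbb R^d$. Let $\|\cdot\|_\infty$ be the supremum distance between distribution functions, and let $n_*=\min_a n_a$.

**Theorem 4.1.** *There is a constant $C=C(K,d)$ such that, in each of the three settings, every allowed permutation test of level $\alpha$ has an allowed $k$-upgrade whose power is at least $1-1/Q$ whenever*

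$$\max_{a,a'}\|F_a-F_{a'}\|_\infty\ \ge\ C\sqrt{\frac{\log Q}{n_*}} .$$

*Proof.* Appendix A.5.

**Remark 4.1 (Consistency Region).** For fixed $\alpha$, $K$ and $d$, the upgrades are consistent against all alternatives if $\log(MN)=o(n_*)$. The joint test of Beck et al. (2023) is directed at departures from $\theta=I_2=1/2$. For continuous data and comparable sample sizes, two more observations per group extend its consistency region to all $F\ne G$, with no loss of power anywhere.

## 5 Limits of the Improvement

First, the number two cannot be lowered.

**Proposition 5.1.** *Let $\phi$ reject when $Y_{(i)}<X_{(j)}$, for fixed order statistics and with ties broken at random, and let $\alpha$ be its size. Consider continuous data, or data on $M\ge N+2$ ordered values. Every $1$-upgrade of $\phi$ vanishes almost surely on the enlarged samples that have no ties and satisfy $X_{(j+1)}<Y_{(i)}$.*

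*Proof.* Appendix A.6.

Thus no $1$-upgrades of the one-sided median test are consistent against all alternatives. Also, Theorem 3.1 fails for $k=1$ in both (R) and (D), even when $\chi$ is an arbitrarily small positive constant.

Next, the factor $\log N$ in Theorem 4.1 is necessary. Even $n^{1-\varepsilon}$ additional observations give no better order than two.

**Theorem 5.1.** *Let $n_1=n_2=n\to\infty$ and $1\le k=o(n)$. Let $\psi_n$ be $k$-upgrades, not necessarily based on ranks, of the two-sided WMW test of fixed exact size $\alpha$. There are continuous alternatives with*

$$\theta=\frac12,\qquad I_2=\frac12+\frac1{12}\sqrt{\frac{\log(n/k)}{n}}$$

*along which the power of $\psi_n$ tends to $\alpha$.*

*Proof.* Appendix A.7.

Since $|I_2-1/2|\le2\|F-G\|_\infty$, this is also a lower bound in Kolmogorov distance.

Finally, the factor $\log M$ is necessary. Let $F$ be uniform on $[-1,1]$. Let $G_\tau$ have density $1/2-\tau$ on $[-1,0]$ and $1/2+\tau$ on $(0,1]$, so that $\|F-G_\tau\|_\infty=\tau$.

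**Theorem 5.2.** *For every $\alpha$ and $k$ there are positive constants $c,T,n_0$ with the following property. Let $n_1=n_2=n\ge n_0$, $M\ge n^6$, and*

$$T/\sqrt n\ \le\ \tau\ \le\ c\min\Big(1,\sqrt{(\log M)/n}\Big).$$

*Then there is a permutation test of level $\alpha$ and resolution $M$ all of whose $k$-upgrades have power at most $1-c$ at $(F,G_\tau)$. This includes upgrades that use the unrounded data.*

**Corollary 5.1.** *Fix $\alpha$ and $k\ge2$, and consider two real-valued samples of size $n$. For a sequence $M_n$, the following are equivalent.*

1. *Every sequence of level $\alpha$ permutation tests of resolution $M_n$ has $k$-upgrades that are consistent against all $F\neq G$.*
2. $\log M_n=o(n)$.

*Proofs.* Appendix A.8.

## 6 Discussion

For rank tests, and for permutation tests of subexponential resolution, an incomplete consistency region saves at most a fixed number of observations. One can therefore choose effect measures for their interpretation and their power, and secure omnibus consistency separately. This is a property of these classes of tests, since it fails for permutation tests in general.

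The results describe what is attainable and do not yet give a practical procedure. The upgrades are randomized and are defined through averages over all allocations. We have not optimized the exponent $C$, so the second test is very conservative in small samples.

Three questions remain open. We do not know the smallest $k$ in setting (V). We do not know whether the order $\sqrt{\log(n/k)/n}$ in Theorem 5.1 can be attained for every rank test when $k=n^{1-o(1)}$. Nor do we know how fast $k$ must grow for permutation tests of unlimited resolution.

## A Proofs

### A.1 Preliminaries for Theorem 3.1

In A.1 to A.5, $C$ denotes constants that depend only on $K$ and $d$ and may change from line to line. Since $Q\ge8$, constant factors can be absorbed into powers of $Q$.

Replacing $\phi$ by $\phi+(1-\phi)(\alpha-\Pi\phi)/(1-\Pi\phi)$, we may assume that $\Pi\phi=\alpha$. The enlarged data set has $N'=N+kK$ observations. For a function of fewer observations, a bar denotes the average over all ways of filling its arguments with distinct observations from the appropriate enlarged samples. This preserves expectations, and $\Pi\bar\phi=\alpha$. Put $\|f\|=\sup\Pi|f|$, the supremum being over pooled samples.

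Given pooled observations $z_1,\dots,z_{N'}$, an allocation is a vector $\ell$ of group labels. Let $\mathcal P$ be the linear span of the functions of $\ell$ that depend on at most $k-1$ labels. Call $g$ *balanced* if $\Pi(gp)=0$ for all $p\in\mathcal P$ and all pooled samples. In particular, a balanced $g$ has $\Pi g=0$.

Let $H=K^{-1}\sum_aF_a$, $\Delta_a=F_a-H$ and $\xi_a=d\Delta_a/dH$. The expectation of $g$ under the distributions $H+t\Delta_a$, $0\le t\le 1$, is

$$P_g(t)=E_H\,\Pi\Big[g\prod_{i=1}^{N'}\big(1+t\,\xi_{\ell_i}(z_i)\big)\Big].\tag{A.1}$$

If $g$ is balanced, then $P_g^{(j)}(0)=0$ for $0\le j\le k-1$.

**Lemma A.1.** *Let $b^\circ$ be an allowed statistic for the sizes $n_a+1$, with $0\le b^\circ\le1$ and $\Pi b^\circ\ge Q^{-C}$ for every pooled sample. Put $b=\overline{b^\circ}$. There is a linear map $f\mapsto f^*$ on the allowed statistics such that $f-f^*$ is balanced and $|f^*|\le Q^{C}\|f\|\,b$.*

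*Proof.* Fix the pooled sample. We first show that

$$\max|p|\le Q^C\,\Pi(b|p|)\qquad(p\in\mathcal P).\tag{A.2}$$

Choose $j$ disjoint pairs of observations and prescribe two different labels on each pair. For an allocation $\ell$ with these labels, let $Dp(\ell)$ be the alternating sum of $p$ over the $2^j$ allocations obtained by exchanging labels within pairs. Let $A_j$ be the maximum of $|Dp(\ell)|$ over all these choices. Then $A_0=\max|p|$. Also $A_k=0$, because a function of $k-1$ labels ignores one of $k$ disjoint pairs.

Let $j\le k-1$. Each label has been prescribed at most $k-1$ times. Extend the prescription until each label occurs exactly $k-1$ times. The other $N+K$ observations then form groups of sizes $n_a+1$.

For each of the $2^j$ exchange patterns, the allocations with the prescribed labels make up a fraction at least $Q^{-C}$ of all allocations. On them, $b$ is at least $Q^{-C}$ times the value of $b^\circ$ on the other $N+K$ observations. The average of $b^\circ|Dp|$ over the allocations of these observations is therefore at most $Q^C\Pi(b|p|)$. Since $\Pi b^\circ\ge Q^{-C}$, some $\ell$ satisfies $|Dp(\ell)|\le Q^C\Pi(b|p|)$.

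Any other allocation with the prescribed labels on the $j$ pairs is reached from $\ell$ by at most $N'$ exchanges outside these pairs. Each exchange alters $Dp$ by at most $A_{j+1}$. Hence $A_j\le N'A_{j+1}+Q^C\Pi(b|p|)$, and downward induction gives (A.2).

By (A.2), $\Pi(bpq)$ is an inner product on $\mathcal P$. Let $p$ be the unique element with $\Pi(bpq)=\Pi(fq)$ for all $q\in\mathcal P$, and put $f^*=bp$. Then $f-f^*$ is balanced. By (A.2) and the Cauchy-Schwarz inequality,

$$\max|p|^2\le Q^C\,\Pi(bp^2)=Q^C\,\Pi(fp)\le Q^C\|f\|\max|p| .$$

This is the required bound. The linear system defining $p$ involves only the values of $b$ and $f$ and has a unique solution. Thus $f^*$ is measurable, does not depend on the numbering of the observations, and is allowed. ∎

**Lemma A.2.** *Let $b$ be as in Lemma A.1. Suppose that there are an allowed statistic $s$, a function $\rho=\rho(F_1,\dots,F_K)\in[0,1]$ and a constant $C_0=C_0(K,d)$ such that:*

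- *(i) $\Pi s=0$, $\ -\bar\phi\le s\le1-\bar\phi$, and $b\le\min(\bar\phi,1-\bar\phi)$;*
- *(ii) $Es\ge (\rho/Q)^{C_0}Eb$ for all distributions in the model;*
- *(iii) if $\rho\le Q^{-C_0}$, then $|Eg|\le Es/2$ for every allowed balanced $g$ with $|g|\le2$ and $\|g\|\le Q^{-C_0}$.*

*Then the conclusion of Theorem 3.1 holds.*

*Proof.* Let $\Pi\chi\le\gamma$, where $\gamma$ is a sufficiently large negative power of $Q$. The map $f\mapsto\chi f^*$ has norm at most $\gamma Q^C\le1/2$ with respect to $\|\cdot\|$. Hence the equation

$$f=\chi\,(1-\bar\phi-s/2+f^*)$$

is solved by its Neumann series. By Lemma A.1 this series also converges uniformly. The solution satisfies $\|f\|\le2\gamma$, so

$$|f^*|\le2\gamma Q^Cb\le b/2 .$$

By (i), $\psi_0=\bar\phi+s/2-f^*$ takes values in $[0,1]$. Thus $f=\chi(1-\psi_0)\ge0$, and $\psi=\psi_0+f$ satisfies $\chi\le\psi\le1$. The statistic $g=f-f^*$ is balanced, so $\Pi\psi=\alpha$. Moreover,

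$$E\psi-E\phi=Es/2+Eg .$$

If $\rho\le Q^{-C_0}$, this is nonnegative by (iii), since $|g|\le 2$ and $\|g\|\le2\gamma(1+Q^C)\le Q^{-C_0}$. Otherwise, (ii) and $f\ge0$ show that it is at least

$$\big(\tfrac12Q^{-C_0^2-C_0}-2\gamma Q^C\big)Eb\ \ge\ 0 .\qquad∎$$

To construct $b$, we use a path argument of the kind familiar from Poincaré inequalities (Diaconis and Stroock, 1991). It rests on

$$t_0(1-t_r)\le\sum_{i=1}^r t_{i-1}(1-t_i)\qquad(r\ge1,\ 0\le t_i\le1).\tag{A.3}$$

Indeed, toss independent coins with success probabilities $t_i$. A sequence that starts with a success and ends with a failure contains a success followed by a failure.

A *core* for group $a$ is a data set of the original sizes with one observation of group $a$ missing. Given a core, let $u(x)$ be the value of $\phi$ when that observation is $x$, and let $v=1-u$.

**Lemma A.3.** *Let $b^\circ$ be the average of $u(x_1)v(x_2)$ over the groups $a$ and over all choices of a core and two further observations $x_1,x_2$ of group $a$, from samples enlarged by one. Then $b\le\min(\bar\phi,1-\bar\phi)$ and $\Pi b^\circ\ge\alpha(1-\alpha)/(3KN)$.*

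*Proof.* The first claim follows from $u,v\le1$.

For the second, fix $N+1$ pooled observations and arrange them at random in $N$ sample positions and one spare position. For two independent arrangements $\sigma,\sigma'$, the mean of $\phi(\sigma)(1-\phi(\sigma'))$ is $\alpha(1-\alpha)$. The permutation of positions leading from $\sigma$ to $\sigma'$ is independent of $\sigma$. It is a nonempty product of at most $3N$ transpositions involving the spare position, and every intermediate arrangement is uniformly distributed.

By (A.3), $\alpha(1-\alpha)\le3N\sum_a\beta_a$, where $\beta_a$ is the mean of $u(x_1)v(x_2)$ for group $a$. Averaging over the choice of the $N+1$ observations proves the claim. ∎

It remains to verify (i), (ii) and (iii) in each setting.

### A.2 Proof of Theorem 3.1 in Setting (D)

Take $b$ from Lemma A.3, and let $\rho=\frac12\max_{a,a'}\|F_a-F_{a'}\|_1$.

*Construction and (i).* For $a\ne a'$, take a core for group $a$, three further observations $x_1,x_2,x_3$ of group $a$, and two further observations $y_1,y_2$ of group $a'$. For each possible value $z$, put

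$$\kappa_z(x,y)=u(x)1\{y=z\}-1\{x=z\}u(y),\qquad \kappa'_z(x,y)=v(x)v(y)\big(1\{y=z\}-1\{x=z\}\big).$$

Define

$$s_1=v(x_3)\sum_z\kappa_z(x_1,y_1)\kappa_z(x_2,y_2),\qquad s_2=u(x_3)\sum_z\kappa'_z(x_1,y_1)\kappa'_z(x_2,y_2).$$

Let $s$ be the average of $(\bar s_1+\bar s_2)/4$ over the pairs $(a,a')$. Exchanging $x_1$ and $y_1$ changes the signs of $s_1$ and $s_2$, so $\Pi s=0$. Expanding the products gives

$$-u(x_1)-u(x_2)\le s_1\le2v(x_3),\qquad -2u(x_3)\le s_2\le2v(x_1).$$

Averaging these inequalities proves (i).

*Condition (ii).* Write $F=F_a$, $G=F_{a'}$ and $D=\|F-G\|_1$. Given the core, let $p=\int u\,dF$ and $q=\int u\,dG$. The conditional expectations of $s_1$ and $s_2$ are

$$(1-p)\,\|pG-qF\|_2^2\qquad\text{and}\qquad p\,\|(1-p)vG-(1-q)vF\|_2^2 .$$

The norm $\|pG-qF\|_1$ is at least $|p-q|$ and at least $\max(p,q)D-|p-q|$. The first expectation is therefore at least

$$(1-p)\max(p,q)^2D^2/(4M).\tag{A.4}$$

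If $\max(p,q)\le D/8$, the vector in the second expectation has $\ell^1$-norm at least $D-2(p+q)\ge D/2$. That expectation is then at least $pD^2/(4M)$. In all cases, the sum of the two is at least $p(1-p)D^3/(32M)$.

For each $a$ there is an $a'$ with $D\ge\rho$, and $Eb$ is the average over $a$ of $E[p(1-p)]$. Hence $Es\ge Q^{-C}\rho^3Eb$.

*Condition (iii).* By (A.4) and Jensen's inequality, $Es\ge Q^{-C}\rho^2(Eb)^2$. Also $Eb\ge E_Hb-N'\rho$, and $E_Hb\ge Q^{-C}$ by Lemma A.3. For $\rho\le Q^{-C_0}$ with $C_0$ large, we obtain $Es\ge Q^{-C}\rho^2$, where $C$ does not depend on $C_0$.

If $g$ is balanced and $|g|\le2$, then (A.1) gives $P_g(0)=P_g'(0)=0$ and

$$|P_g''(0)|\le \|g\|\,(2KN'\rho)^2,\qquad \sup_{0\le t\le1}|P_g'''(t)|\le2(2N'\rho)^3 .$$

Thus $|Eg|\le Q^C(\|g\|+\rho)\rho^2$. This proves (iii) for large $C_0$. ∎

### A.3 Proof of Theorem 3.1 in Setting (V)

*Construction, (i) and (ii).* Take $b$ from Lemma A.3. Define a random orthant $O$ as follows. For each coordinate $j$, let $t_j$ be the $j$th coordinate of a new observation from a uniformly chosen group. The $j$th factor of $O$ is $(-\infty,t_j)$, $(-\infty,t_j]$ or $\mathbb R$, with equal probabilities. Let $\kappa$ be the average of

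$$\big(1_O(x_1)-1_O(y_1)\big)\big(1_O(x_2)-1_O(y_2)\big)$$

over these choices of groups and factors, and over $a\ne a'$. Here $x_1,x_2$ come from group $a$ and $y_1,y_2$ from group $a'$. Then $\rho=E\kappa\in[0,1]$ is the mean of $(F_a(O)-F_{a'}(O))^2$.

The function $\kappa$ uses at most $d+2\le k-1$ observations per group. We can therefore put $s=\overline{b^\circ\kappa}$, with the two factors evaluated on disjoint observations. Then $|s|\le b$ and $Es=\rho\,Eb$. Exchanging $x_1$ and $y_1$ shows that $\Pi s=0$. This proves (i) and (ii).

*Condition (iii).* Let $L=\lceil\rho^{-1/(2d+1)}\rceil$, which is at least $N'$ when $\rho\le Q^{-C_0}$ and $C_0$ is large. If $\rho=0$, take $L$ arbitrarily large. We claim that every allowed $g$ with $|g|\le2$ satisfies

$$\sup_{0\le t\le1}|P_g^{(j)}(t)|\le Q^CL^{-j/2}\qquad(1\le j\le k).\tag{A.5}$$

Cut each coordinate axis at the quantiles of orders $(i-U)/L$, $1\le i\le L$, of the corresponding marginal of $H$. Use an independent uniform $U$ for each axis. The axis splits into cut points and open intervals, and each open interval has marginal mass at most $1/L$. Call the products of these pieces *cells*.

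Inclusion-exclusion bounds $\sum_{A\text{ cell}}|\Delta_a(A)|$ by $2^d$ times the sum of $|\Delta_a|$ over the orthants of the grid. A uniformly chosen cut point has the marginal distribution of $H$. By the Cauchy-Schwarz inequality, some choice of the shifts $U$ therefore gives

$$\sum_a\sum_{A\text{ cell}}|\Delta_a(A)|\le CL^d\sqrt\rho\le CL^{-1/2}.$$

Write $\Delta_a=\Delta_a'+\Delta_a''$, where $\Delta''_a=\sum_A\Delta_a(A)H(\cdot\mid A)$. Then $\Delta''_a$ has total variation at most $CL^{-1/2}$. The signed measure $\Delta'_a$ gives mass zero to each cell, and $|\Delta'_a|\le2KH$.

The derivative $P_g^{(j)}(t)$ is a sum of at most $(2N')^j$ integrals of $g$ against product measures. In each of them, some number $i$ of factors are of type $\Delta'$, another $j-i$ are of type $\Delta''$, and the rest are probability measures.

Call two observations *neighbours* if they share an open interval in some coordinate. This relation depends only on their cells. If an observation has no neighbour, then $g$ is constant as it moves within its cell. Only assignments of cells in which all $i$ observations of type $\Delta'$ have neighbours can therefore contribute.

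List the other observations first, followed by these $i$ observations in increasing or in decreasing order of index. In one of the two lists, at least $i/2$ of them have an earlier neighbour. Given the earlier observations, having such a neighbour is an event of $|\Delta'_a|$-mass at most $2KdN'/L$. By a union bound, the integral is at most $C(N'/L)^{i/2}L^{-(j-i)/2}$ in absolute value. This proves (A.5).

Apply (A.5) to $b$ with $j=1$. Together with Lemma A.3, it gives $Eb\ge Q^{-C}$, and so $Es\ge Q^{-C}\rho$. For balanced $g$, Taylor's theorem and (A.5) with $j=k=4d+3$ give

$$|Eg|\le Q^CL^{-(2d+1)-1/2}\le Q^C\rho^{\,1+1/(4d+2)} .$$

When $\rho=0$, letting $L\to\infty$ gives $Eg=0$. This proves (iii) for large $C_0$. ∎

### A.4 Proof of Theorem 3.1 in Setting (R)

*Construction and (i).* Let $Z_1<\dots<Z_N$ be a pooled sample of the original sizes, and put $Z_{N+1}=\infty$. Let $w$ be its sequence of group labels. For $1\le i<N$, let $w^i$ arise from $w$ by exchanging positions $i$ and $i+1$, and put

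$$e_i=(1-\phi(w))\,\phi(w^i).$$

Every permutation is a nonempty product of at most $N^2$ adjacent transpositions. As in Lemma A.3, inequality (A.3) gives $\sum_iE_0e_i\ge\alpha(1-\alpha)/N^2$, where $E_0$ is the null expectation.

Let $R_i=(Z_{i-1},Z_i)$ for $i\ge2$, and $R_1=(Z_2,Z_3)$. If an additional $X$ and an additional $Y$ both lie in $R_i$, the enlarged data contain a subsample with labels $w^i$. To obtain it, replace $Z_{i+1}$ by the additional observation of the same group. For $i=1$, replace $Z_1$ instead.

Put $\kappa_{il}(x,y)=1_{R_i}(x)1\{y<Z_l\}-1\{x<Z_l\}1_{R_i}(y)$. Let $b^\circ$ and $s$ be the averages, over all choices of arguments, of

$$\lambda\sum_ie_i\,1_{R_i}(x_1)1_{R_i}(y_1)\qquad\text{and}\qquad\lambda\sum_ie_i\sum_{l=1}^{N+1}\kappa_{il}(x_1,y_1)\kappa_{il}(x_2,y_2).$$

Again $\Pi s=0$. A negative product in the second sum requires an additional $X$ and an additional $Y$ in $R_i$. Every subsample has weight at least $(N')^{-4}$ in $\bar\phi$, and $e_i\le\min(1-\phi(w),\phi(w^i))$. Hence (i) holds with $\lambda=(N')^{-6}$. Under $H_0$, the labels are independent of the order statistics, so

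$$\Pi b^\circ=\frac{2\lambda}{(N+1)(N+2)}\sum_iE_0e_i\ \ge\ Q^{-C}.$$

*Condition (ii).* Put $\rho=\|F-G\|_\infty$, $p_i=F(R_i)$, $q_i=G(R_i)$ and $D=\max_l|G(Z_l)-F(Z_l)|$. In the next sum, the term $l=N+1$ is $(p_i-q_i)^2$. The argument for (A.4) therefore gives

$$Es=\lambda\sum_iE\Big[e_i\sum_l\big(p_iG(Z_l)-q_iF(Z_l)\big)^2\Big]\ \ge\ \frac\lambda4\sum_iE\big[e_i\max(p_i,q_i)^2D^2\big].\tag{A.6}$$

Also $Eb=\lambda\sum_iE[e_ip_iq_i]$. It suffices to show, for $\rho>0$ and fixed $w$ and $i$, that

$$E[1_w\,p_iq_i]\le CN\rho^{-5}\,E\big[1_w\max(p_i,q_i)^2D^2\big],\tag{A.7}$$

where $1_w$ indicates that the labels are $w$. The contribution of $\{D>\rho/4\}$ clearly obeys this bound.

Let $J$ be a component of $\{|G-F|>\rho/2\}$ on which $|G-F|$ attains $\rho$. On $J$, the function $G-F$ both rises and falls by at least $\rho/2$. Hence $F(J)\ge\rho/2$ and $G(J)\ge\rho/2$.

If $D\le\rho/4$, no observation lies in $J$. Let $Z_l$ be the last observation before $J$, or $Z_1$ if there is none. Moving $Z_l$ to any point of $J$ preserves $w$ and makes $D\ge\rho/2$. If $Z_l$ is not an endpoint of $R_i$, then $p_i$ and $q_i$ are unchanged. If it is an endpoint, then $|p_i-q_i|\ge\rho/4$ after the move. In both cases, the new value of $\max(p_i,q_i)^2D^2$ is at least $\rho^4/64$ times the old value of $p_iq_i$.

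Now fix $l$ and the other observations. The old positions of $Z_l$ have mass at most $1$, and the new positions have mass at least $\rho/2$. Integrating and summing over $l$ proves (A.7).

*Condition (iii).* Put $\Delta(t)=G(F^{-1}(t))-t$ on $(0,1)$, so that $|\Delta|\le\rho$. Let $U_1<\dots<U_{n'}$ be uniform order statistics, where $n'=n_1+2$. Put $U_0=0$, $U_{n'+1}=1$, $d_j=U_{j+1}-U_j$ and $\Delta(0)=\Delta(1)=0$. Consider an ordering of the enlarged sample with $m_j$ observations $Y$ in the $j$th gap of the $X$-sample. Its probability, divided by its null probability, is

$$\frac{E\prod_j\big(d_j+\Delta(U_{j+1})-\Delta(U_j)\big)^{m_j}}{E\prod_jd_j^{m_j}}=1+L_1+L_2+\cdots,$$

where $L_r$ is homogeneous of degree $r$ in $\Delta$.

The term $L_r$ consists of at most $(2N')^r$ monomials. Since $E\prod_j d_j^{m_j}=n'!\prod_j m_j!/(n'+\sum_j m_j)!$, lowering one exponent multiplies this moment by at most $N'$. After weighting with any of the resulting monomials in the spacings, each $U_j$, $1\le j\le n'$, has a beta density bounded by $N'$. It follows that

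$$|L_r|\le N'\,(2N'^2)^r\rho^{r-2}\|\Delta\|_2^2\qquad(r\ge2).\tag{A.8}$$

The same bounds show that $L_1$ and $L_2$ are continuous linear and quadratic forms on $L^2(0,1)$.

Suppose first that $\Delta$ is smooth with compact support. Take $F$ uniform and $G=F+t\Delta$, and let $t\to0$. Balance gives $E_0[gL_1]=0$. From (A.6) we obtain $E_0[sL_1]=0$ and

$$E_0[sL_2]\ge\frac{\lambda}{4N}\sum_iE_0e_i\cdot E_0\Big[|R_i|^2\sum_{l\le N}\Delta(Z_l)^2\Big].$$

After weighting with $|R_i|^2$, the $Z_l$ are distributed as $N+2$ uniform order statistics with two consecutive ones omitted. Because $R_i$ is an interior gap, neither the smallest nor the largest is omitted. The $N+2$ beta densities sum to $N+2$. Each omitted density is at most $(N+2)^2$ times the sum of the nearest retained densities on its two sides, as one sees by treating $(0,1/2]$ and $(1/2,1)$ separately. Hence

$$E_0[sL_2]\ge Q^{-C}\|\Delta\|_2^2 .$$

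By continuity, this bound and the two identities hold for all $\Delta\in L^2(0,1)$. For small $\rho$, (A.8) now gives

$$Es\ge(Q^{-C}-Q^C\rho)\|\Delta\|_2^2,\qquad|Eg|\le Q^C\|g\|\,\|\Delta\|_2^2 .$$

This proves (iii) and completes the proof of Theorem 3.1. ∎

### A.5 Proof of Theorem 4.1

Let $\chi$ reject when two of the empirical distribution functions differ by at least $t=C_1\sqrt{\log Q/n_*}$. This test is allowed in all three settings. Lower orthants cut the pooled sample in at most $(N'+1)^d$ ways. Hoeffding's (1963) inequality for sampling without replacement gives

$$\Pi\chi\le2K(N'+1)^de^{-n_*t^2/2}.$$

For large $C_1$, Theorem 3.1 applies. Suppose that two of the true distribution functions differ by at least $2t$ at some point. Hoeffding's inequality at that point gives $E\chi\ge1-4e^{-n_*t^2/2}\ge1-1/Q$. ∎

### A.6 Proof of Proposition 5.1

Let $H_1,\dots,H_{N+2}$ be distributions on disjoint intervals in increasing order. In the discrete case, take point masses. For a label sequence $w$, let $h(w)$ be the mean of $\psi-\bar\phi$ when the $l$th observation is drawn from $H_l$ and assigned to group $w_l$. Let $S(w)$ be the number of labels $Y$ among the first $i+j$.

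For $t_l>0$ and small $|\varepsilon|$, consider

$$F\propto\sum_lt_lH_l,\qquad G\propto\sum_lt_l\big(1+\varepsilon1\{l\le i+j\}\big)H_l .$$

Up to the normalizing constants, $E\psi-E\phi$ is a polynomial in $(t,\varepsilon)$. It is nonnegative and vanishes at $\varepsilon=0$, so its derivative in $\varepsilon$ vanishes there too. Taking the coefficient of $t_1\cdots t_{N+2}$ in both identities gives

$$\sum_wh(w)(S(w)-i)=0 .$$

If $S>i$, then $Y_{(i+1)}<X_{(j)}$, so $\bar\phi=1$ and $h\le0$. The condition $S<i$ is equivalent to $X_{(j+1)}<Y_{(i)}$, and then $\bar\phi=0$ and $h\ge0$. Every summand is thus nonpositive and must vanish. In particular, $\psi$ has mean zero when $S<i$.

This settles the discrete case. For given continuous distributions, take for the $H_l$ their average conditioned on disjoint rational intervals. Countably many such choices cover almost all samples. ∎

### A.7 Proof of Theorem 5.1

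Apply $\phi$ to the first $n$ observations of each group, and let $E_0$ refer to the uniform distribution on $[0,1]$. Put

$$W=\sqrt n\,(\hat\theta-1/2),\qquad\Lambda=n^{-1/2}\sum_{i\le n+k}(Y_i-X_i),\qquad\eta=\sqrt{k/n}.$$

The Hoeffding decomposition gives $E_0(W-\Lambda)^2=O(\eta^2)$. Both variables have uniformly bounded exponential moments (Hoeffding, 1963). Hence $E_0|\cosh W-\cosh\Lambda|=O(\eta)$. The critical value $w_\alpha$ for $|W|$ converges to a positive limit.

Consider the two alternatives under which $X$ and $Y$ have densities proportional to $e^{\mp x/\sqrt n}$ and $e^{\pm y/\sqrt n}$. Their likelihood ratios are $e^{\pm\Lambda}$ times a common constant. Since $\psi_n$ is an upgrade,

$$E_0\big[(\psi_n-\phi)(\cosh\Lambda-\cosh w_\alpha)\big]\ge0 .$$

On the other hand, $(\psi_n-\phi)(\cosh W-\cosh w_\alpha)\le0$ pointwise. Therefore

$$E_0\big[|\psi_n-\phi|\,|\cosh W-\cosh w_\alpha|\big]=O(\eta).$$

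By Markov's inequality and the Berry-Esseen theorem for $\Lambda$, the event $|\cosh W-\cosh w_\alpha|\le\sqrt\eta$ has probability $O(\sqrt\eta)$. It follows that $E_0|\psi_n-\phi|=O((k/n)^{1/4})$.

Now let $F$ be uniform. Let $G$ have density $1+\tau(4\min(y,1-y)-1)$, where $\tau^2=\log(n/k)/(4n)$. Then $\theta=1/2$ and $I_2=1/2+\tau/6$. The likelihood ratio has second moment $(1+\tau^2/3)^{n+k}\le(n/k)^{1/6}$. By the Cauchy-Schwarz inequality, $E_{F,G}|\psi_n-\phi|\to0$.

Finally, $W$ has the same normal limit as under $H_0$, because $\theta=1/2$ and the density of $G$ tends uniformly to one. Thus $E_{F,G}\phi\to\alpha$. ∎

### A.8 Proof of Theorem 5.2 and Corollary 5.1

We use a random coding construction in the spirit of Wyner's (1975) covering lemma. The resulting test draws its power from samples that are rare under $H_0$ but typical under $G_\tau$. An upgrade is then unable to reject all such samples. In this proof, positive constants $c_i$ and $C_i$ may depend on $\alpha$ and $k$. We may assume that $\tau\le1/50$.

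*The test.* Divide $(0,1]$ into $2B$ equal intervals, where $B=\lfloor(M-1)/2\rfloor$, and arrange them in $B$ pairs. The complement of $(0,1]$ is one further cell. Draw independent sets $S_1,\dots,S_{2^n}$, each consisting of one interval from every pair, chosen by fair coins.

For a sample $y$ of size $n$, let $J$ be the number of its observations in $(0,1]$. Put $A(y)=1$ if $J\ge1$ and these observations all lie in a single $S_\nu$ with $\nu\le2^{J-1}$. Otherwise put $A(y)=0$. With $\alpha'=\min(\alpha,1-\alpha)$, define

$$\phi=\alpha+\alpha'\big(A(Y)-A(X)\big).$$

This test has resolution $M$, and $\Pi\phi=\alpha$ by antisymmetry.

For each of the finitely many choices of the sets, select any $k$-upgrade $\psi$. It suffices to bound their average type II error from below, uniformly over these selections. From now on, $E_0$ averages over the sets and over data from $(F,F)$.

*The power of $\phi$.* Let $G^\nu$ have density $1/2$ on $[-1,0]$ and $1$ on $S_\nu$. Fix an integer $j\in[n/2,(1/2+2\tau)n]$, and mix uniformly over the alternatives $(F,G^\nu)$ with $\nu\le2^j$. With $J$ computed from the $Y$-sample, the likelihood ratio is

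$$L=2^{J-j}\sum_{\nu\le2^j}I_\nu,$$

where $I_\nu$ indicates that all positive $Y$'s lie in $S_\nu$. Let $J'$ and $L'$ be the corresponding quantities for the enlarged sample.

Except on an event of null probability at most $\epsilon=(n+k)^2/B$, the positive $Y$'s fall into different pairs. Given such data, the $I_\nu$ are independent Bernoulli variables with mean $2^{-J}$. Then $L$ has conditional mean $1$ and variance at most $2^{J-j}$, and likewise for $L'$. Moreover, $A(Y)$ and $L$ are increasing functions of the $I_\nu$, so their conditional covariance is nonnegative (Harris, 1960).

Given $J>j$, the event $A(Y)=1$ is certain under the mixture and has null probability at most $1/2$. The average power of $\phi$ therefore exceeds $\alpha$ by

$$\alpha'E_0[A(Y)(L-1)]\ \ge\ \alpha'\big(\tfrac12P_0(J>j)-\epsilon\big).\tag{A.9}$$

*The power of $\psi$.* The corresponding excess for $\psi$ is $E_0[(1-\psi)(1-L')]$. Put $\pi_i=P_0(J'=i)$. By the variance bound, for every integer $r\ge1$ this excess is at most

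$$E_0\big[(1-\psi)1\{J'\ge j-r\}\big]+\sum_{i<j-r}\pi_i\,2^{(i-j)/2}+\epsilon.\tag{A.10}$$

Under $H_0$, both $J$ and $J'$ are binomial with success probability $1/2$. For $i\le j$ we have $\pi_{i-1}/\pi_i\le1.2<\sqrt2$, and also $\pi_j\le C_1P_0(J>j)$. We can thus choose $r=r(\alpha,k)$ so that the sum in (A.10) is at most $\alpha'P_0(J>j)/8$.

Next, $P_0(J>j)\ge(n+1)^{-1}e^{-C_2n\tau^2}\ge M^{-1/2}$ if $c$ is small and $n$ is large. Since $\epsilon=O(M^{-2/3})$, the terms involving $\epsilon$ are negligible.

Finally, $J'\le J+k$, and the ratios of neighbouring binomial probabilities near $j$ are bounded. Hence $P_0(J'\ge j-r)\le C_3P_0(J>j)$.

As $\psi$ is an upgrade, (A.10) is at least (A.9). We conclude that

$$E_0\big[(1-\psi)1\{J'\ge i\}\big]\ge c_1P_0(J'\ge i)\qquad(j_-<i\le j_+),\tag{A.11}$$

where $j_-=\lceil n/2\rceil$ and $j_+=\lfloor(1/2+2\tau)n\rfloor-r$.

*The error at $G_\tau$.* The likelihood ratio of $(F,G_\tau)$ is $V(J')$, where $V(i)=(1+2\tau)^i(1-2\tau)^{n+k-i}$ is increasing. Multiply (A.11) by $V(i)-V(i-1)$ and sum over $i$. The average type II error is then at least

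$$c_1E_0\big[(V(J')-V(j_-))\,1\{j_-<J'\le j_+\}\big].$$

Take $T$ and $n_0$ large. By Chebyshev's inequality, $J'$ lies in $[(1/2+\tau/2)n,\,j_+]$ with probability at least $1/2$ under $G_\tau$. On this interval, $V(J')\ge2V(j_-)$. The average type II error is therefore at least $c_1/4$. Hence, for some choice of the sets, every upgrade has type II error at least $c_1/4$. This proves Theorem 5.2.

*The corollary.* Suppose that $\log M_n=o(n)$. Refine the partition by the cut points $i/n$, $|i|\le n^2$. Apply Theorem 3.1 in setting (D), with the test $\chi$ of A.5 evaluated at these cut points. Its threshold tends to zero. If $F\ne G$, right-continuity shows that their largest difference at the cut points is bounded away from zero for large $n$. The $2$-upgrades are therefore consistent, and discarding observations turns them into $k$-upgrades.

Conversely, suppose that $(\log M_n)/n$ is bounded away from zero along a subsequence. Theorem 5.2 applies along it with a fixed $\tau>0$, so statement 1 fails. ∎
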